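# Between positive paths and energy: Tight bounds for fast value iteration with Bellman valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the valuations that can drive the fast value iteration of Cadilhac, Casares and Ohlmann for energy games. The positive-energy valuation gives their positive path iteration, while the energy valuation solves the game at once. We ask what happens in between, and answer for all intermediate valuations that obey Bellman's principle and are determined by finite prefixes. Each of them, except energy itself, has a finite accuracy $R$. Over games with $n$ vertices and weights bounded by $W$, its worst-case number of iterations is $\Theta(nW/R)$, provided that $K\le W/R\le 2^{n/K}$ for an absolute constant $K$. Thus energy is the only member of this class that avoids exponentially many iterations. In particular, an exact solver that reads negative weights rounded down to $p$ significant bits is only $\Theta(2^p)$ times better than positive path iteration, in worst-case iteration count over this range.

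## 1 Introduction

**Energy games and potential reductions.** In an energy game, Min and Max build an infinite path in a graph with integer weights, and Min pays the supremum of its partial sums. Cadilhac, Casares and Ohlmann [4] showed that many algorithms for these games follow one pattern, which they call fast value iteration. One computes a lower bound on the energy values, subtracts it by a potential reduction [9], and starts again.

Their main source of lower bounds is to solve the same game under a smaller valuation. The positive-energy valuation $\mathrm{En}^+$ adds up weights until the first negative one. It yields the positive path iteration (PPI), which isolates the mechanism behind the efficient algorithms of Schewe [12] and of Benerecetti, Dell'Erba and Mogavero [1].

**From positive paths to energy.** The valuation $\mathrm{En}^+$ forgets everything behind a negative edge, whereas the energy valuation $\mathrm{En}$ forgets nothing. There is much room in between. One may overestimate the size of each negative weight by one percent, or round it down to a floating-point number. This suggests the following question.

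> *How does the number of iterations decrease as the valuation moves from $\mathrm{En}^+$ to $\mathrm{En}$?*

One might expect a rapid decrease. Solving approximately, subtracting and repeating is the pattern of iterative refinement, where a solver of fixed precision typically gains a fixed number of digits per round; see [8] for linear programming. We show that for a broad class of valuations, the worst-case gain per round is only additive.

**Known bounds.** The general upper bound in [4] is $n^2W$ iterations. Friedmann [7] proved an exponential lower bound for Schewe's algorithm. However, [4] reports that PPI solves his games in linearly many iterations, and asks for a superpolynomial bound. Lower bounds on universal graphs [6] do not address our question, since a single round need not solve the game.

Mean-payoff games have recently been solved in quasipolynomial time [11], and then in strongly polynomial time; see Comin [5] for attributions and explicit exponents. These algorithms use different methods and have very large exponents. They leave open whether the simple and practical scheme of [4] can be made efficient by a better valuation.

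**Contributions.** We call a valuation *Bellman* if prefixing a weight preserves comparisons, and if values are suprema over finite prefixes.

*(1) A tight bound.* To each Bellman valuation with $\mathrm{En}^+\le\mathrm{val}\le\mathrm{En}$ and $\mathrm{val}\ne\mathrm{En}$ we attach an integer $R\geq 1$, its accuracy. The induced algorithm takes $O(1+nW/R)$ iterations. This is tight, up to an absolute constant, whenever $K\le W/R\le 2^{n/K}$ (Theorem 5). The lower bound holds for every potential assigner lying between those of $\mathrm{En}^+$ and $\mathrm{val}$, whatever its computational cost.

*(2) Energy is isolated.* In this class, every valuation other than $\mathrm{En}$ needs $2^{\Omega(n)}$ iterations on some games with $O(n)$-bit weights. Lowering a single entry in the recursion that defines $\mathrm{En}$ is enough (Example 4).

*(3) Consequences for known algorithms.* At the bottom of the interval, PPI and its dynamic variant DPPI take $\Theta(nW)$ iterations in the worst case over simple games, for $K\le W\le 2^{n/K}$. Along the way, we show that they coincide on simple games with no edge between two Max vertices.

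The lower bound borrows two ideas from Friedmann [7]: keeping Max from closing a profitable cycle by continually offering him better exits, and using two-vertex cycles that Min may leave. What is new is a counter so regular that Max always overlooks an edge in the same numerical situation. This allows one error of the valuation to be exploited at every step.

## 2 Preliminaries

A *game* $\mathcal G$ is a finite directed graph $(V,E)$ without sinks, with weights $w:E\to\mathbb Z$ and a partition of $V$ into Min and Max vertices. We write $n=|V|$ and $W=\max_e|w(e)|$. Its *size* is $|V|+|E|$. A *Max edge* is an edge leaving a Max vertex. A game is *simple* if none of its simple cycles has sum zero.

A *valuation* maps $\mathbb Z^\omega$ to $\mathbb N^\infty=\mathbb N\cup\{\infty\}$. We use
$$\mathrm{En}(w_0w_1\dots)=\sup_{k\ge0}\sum_{i<k}w_i,\qquad \mathrm{En}^+(w_0w_1\dots)=\sum_{i<k_0}w_i,$$
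where $k_0\le\infty$ is the index of the first negative weight. The value of a vertex $v$ under $\mathrm{val}$ is written $\mathrm{val}_{\mathcal G}(v)$.

Energy games are positionally determined [2]. In particular, Max has a positional strategy $\tau$ such that, for every $v$, $\mathrm{En}_{\mathcal G}(v)$ is the least energy of an infinite $\tau$-consistent path from $v$. Finite energy values are at most $(n-1)W$ [3].

**Fast value iteration.** For $x:V\to\mathbb Z$, the game $\mathcal G_x$ has weights
$$w_x(vv')=w(vv')+x(v')-x(v).$$
Sums of cycles are unchanged. A *potential assigner* $\Psi$ maps each game to a function $V\to\mathbb N^\infty$. The algorithm $\Psi$-FVI starts with $\Phi=0$. One iteration does the following, where $n$ and $W$ refer to the input game.

1. Apply $\Psi$ to the current game to obtain $\varphi$, and add $\varphi$ to $\Phi$.
2. Delete Max's attractor to the vertices with $\Phi>(n-1)W$, and set $\Phi=\infty$ on it.
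3. Reduce the remaining weights by $\varphi$.

It stops when $\varphi=0$ or no vertex remains. The assigner is *sound* if $\Psi(\mathcal G)\le\mathrm{En}_{\mathcal G}$ for all $\mathcal G$, and *complete* if $\Psi(\mathcal G)=0$ implies $\mathrm{En}_{\mathcal G}=0$.

**Theorem 1 ([4]).** *If $\Psi$ is sound and complete, then $\Psi$-FVI terminates with $\Phi=\mathrm{En}_{\mathcal G}$.*

Since $\Phi$ never decreases, $\Phi\le\mathrm{En}_{\mathcal G}$ then holds throughout. We write $\Psi_{\mathrm{val}}(\mathcal G)=\mathrm{val}_{\mathcal G}$, so that PPI is $\Psi_{\mathrm{En}^+}$-FVI. The assigner $\Psi_{\mathrm{En}^+}$ is complete [4], and hence so is every larger one.

## 3 Bellman valuations: A family of fast value iterations

### 3.1 Update rules and accuracy

A valuation is *Bellman* if, for all sequences $w,w'$ and all $a\in\mathbb Z$:

- **(B1)** $\mathrm{val}(w)\le\mathrm{val}(w')$ implies $\mathrm{val}(aw)\le\mathrm{val}(aw')$;
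- **(B2)** $\mathrm{val}(w)=\sup_k\mathrm{val}(w_0\dots w_{k-1}0^\omega)$.

It is *intermediate* if $\mathrm{En}^+\le\mathrm{val}\le\mathrm{En}$.

An *update rule* is a map $f:\mathbb Z\times\mathbb N\to\mathbb N$, nondecreasing in its second argument, such that
$$f(a,x)=a+x\ \text{ for }a\ge0,\qquad f(a,x)\le\max(0,a+x)\ \text{ for }a<0.$$
We set $f(a,\infty)=\sup_xf(a,x)$. Describing valuations by monotone updates is standard (compare [10]), and we include the two routine lemmas that we need.

**Lemma 2.** *The intermediate Bellman valuations are exactly the maps*
$$\mathrm{val}(w)=\sup_k f(w_0,f(w_1,\dots f(w_{k-1},0)\dots))\tag{1}$$
*where $f$ is an update rule. The rule is recovered by $f(a,x)=\mathrm{val}(a\,x\,0^\omega)$.*

*Proof.* Given $\mathrm{val}$, define $f$ by the last formula. For $a,x\geq 0$, the valuations $\mathrm{En}^+$ and $\mathrm{En}$ agree on $x0^\omega$ and on $a\,x\,0^\omega$. Hence $\mathrm{val}(x0^\omega)=x$, and $f$ satisfies the required bounds. By (B1), $f$ is nondecreasing in $x$, and $\mathrm{val}(aw)=f(a,\mathrm{val}(w))$ whenever $\mathrm{val}(w)$ is finite. Now (B2) gives (1).

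Conversely, the terms of (1) are nondecreasing in $k$. So $\mathrm{val}(aw)=f(a,\mathrm{val}(w))$, which implies (B1). Property (B2) follows from $f(0,0)=0$. Finally, the smallest rule defines $\mathrm{En}^+$ and the largest defines $\mathrm{En}$. ∎

For $\varphi:V\to\mathbb N^\infty$, let $F\varphi(v)$ be the minimum or the maximum, according to the owner of $v$, of $f(w(vv'),\varphi(v'))$ over the edges $vv'$.

**Lemma 3.** *The value $\mathrm{val}_{\mathcal G}$ exists (with strategies allowed to use memory), and it is a fixed point of $F$. If $F\varphi\le\varphi$, then $\mathrm{val}_{\mathcal G}\le\varphi$.*

*Proof.* The sequence $F^k0$ increases to a fixed point, and Max can secure $F^k0$ by backward induction over $k$ moves. If $F\varphi\le\varphi$, then Min keeps every term of (1) at most $\varphi$ by playing minimising edges. This applies in particular to that fixed point. ∎

If $\mathrm{val}\ne\mathrm{En}$, its *accuracy* is the largest $R$ such that
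$$f(a,x)=\max(0,a+x)\quad\text{for all }a\in\mathbb Z\text{ and all }x\le R.$$
We have $1\le R<\infty$. By maximality of $R$, there is a $g$ with
$$1\le g\le R\qquad\text{and}\qquad f(-g,R+1)\le R-g.\tag{2}$$

**Example 4.** In each of the following cases, (2) holds with $g=R$.

(a) The valuation $\mathrm{En}^+$ has accuracy $1$.

(b) So does the rule that agrees with $\max(0,a+x)$ everywhere, except that $f(-1,2)=0$.

(c) Replace each negative weight $a$ by some $\rho(a)\le a$, then take the energy. If $\rho$ is not the identity, the accuracy is the least $R$ with $\rho(-R)<-R$. For $\rho(a)=\lceil(1+\varepsilon)a\rceil$ it is $\lceil1/\varepsilon\rceil$. For rounding towards $-\infty$ to $p$ significant bits it is $2^p+1$.

### 3.2 Accuracy determines the number of iterations

We can now state the main result.

**Theorem 5.** *There is an absolute constant $K$ such that the following holds for every intermediate Bellman valuation $\mathrm{val}\neq\mathrm{En}$, of accuracy $R$.*

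*(i) For every sound $\Psi\ge\Psi_{\mathrm{val}}$, the algorithm $\Psi$-FVI performs at most $\lceil(2(n-1)W+1)/R\rceil+1$ iterations.*

*(ii) Let $K\le W/R\le2^{n/K}$. There is a game of size at most $n$, with weights in $[-W,W]$, on which $\Psi$-FVI performs at least $nW/(KR)$ iterations for every $\Psi$ with $\Psi_{\mathrm{En}^+}\le\Psi\le\Psi_{\mathrm{val}}$. No edge of this game joins two Max vertices. If (2) holds with $g=R$, the game can be taken simple.*

Choosing $W=R\lfloor2^{n/K}\rfloor$ gives a dichotomy.

**Corollary 6.** *Every intermediate Bellman valuation other than $\mathrm{En}$ needs $2^{\Omega(n)}$ iterations on a family of games with $\log W=O(n)$.*

*Remark.* Property (B1) cannot be dropped. The valuation $\max(\mathrm{En}^+,\lceil\mathrm{En}/2\rceil)$ is intermediate and satisfies (B2). It detects infinite values at once and at least halves the remaining finite ones, so it takes $O(\log(nW))$ iterations.

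*Proof of Theorem 5(i).* Put $L=(n-1)W$ and $M=2L+1$. Fix an energy-optimal positional strategy $\tau$ for Max. Let $h(v)$ be the minimum of $\mathrm{En}_{\mathcal G}(v)$ and of the numbers $\mathrm{En}(w(\pi)\,M\,0^\omega)$, where $\pi$ ranges over the finite $\tau$-consistent paths from $v$. The empty path gives $h\le M$. Prefixing an edge gives
$$h(v)\le\max(0,w(vv')+h(v'))\quad\text{for every $\tau$-consistent edge }vv'.\tag{3}$$

Moreover $h\ge\min(\mathrm{En}_{\mathcal G},L+1)$. Indeed, if a closed factor of $\pi$ has sum at most $0$, repeating that factor forever shows that $\mathrm{En}_{\mathcal G}(v)\le\mathrm{En}(w(\pi)M0^\omega)$. Otherwise, deleting disjoint closed factors leaves a path without repeated vertices, so $\pi$ has sum at least $-L$.

Let $\Phi_t$ be the cumulative potential after $t$ iterations. We prove by induction that
$$\Phi_t\ge h-\max(0,M-tR).$$
This is clear for $t=0$. For the inductive step, let $\mathcal G'$ be the current game, $w'$ its weights and $\varphi=\mathrm{val}_{\mathcal G'}$. Only Max attractors have been deleted, so the remaining Max vertices keep all their edges. On $\mathcal G'$, put
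$$\Delta=h-\max(0,M-(t+1)R)-\Phi_t.$$
The induction hypothesis gives $\Delta\le R$, and it suffices to prove $\varphi\ge\Delta$.

Suppose that $\delta=\max(\Delta-\varphi)$ is positive, and let $X$ be the set where it is attained. Take $v\in X$, and note that $h(v)>0$. Let $vv'$ be the edge $\tau(v)$ if $v$ belongs to Max, and an edge attaining the minimum in $F\varphi(v)$ otherwise. By the definition of $R$ and by (3),
$$\varphi(v)\ge w'(vv')+\min(\varphi(v'),R),\qquad \Delta(v)\le w'(vv')+\Delta(v').$$
Hence $\delta\le\Delta(v')-\min(\varphi(v'),R)$. As $\Delta(v')\le R$, this minimum is $\varphi(v')$. So $v'\in X$ and both inequalities are equalities. In particular, $h(v)=w(vv')+h(v')$.

Follow such edges from a vertex $v_0\in X$ that minimises $h$ over $X$. We obtain an infinite $\tau$-consistent path with partial sums $h(v_0)-h(v_k)\le0$. Thus $\mathrm{En}_{\mathcal G}(v_0)=0$, which contradicts $h(v_0)>0$.

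After $\lceil M/R\rceil$ iterations we therefore have $\Phi\ge h$. The vertices of infinite energy have been deleted, and $\Phi=\mathrm{En}_{\mathcal G}$ on the others. The next iteration, if there is one, is the last. ∎

## 4 The lower bound

We construct an execution along which $\Psi_{\mathrm{En}^+}$ and $\Psi_{\mathrm{val}}$ are equal. Every assigner between them then has to follow it.

### 4.1 Runs

Each game in this section has a distinguished vertex $s$, whose only edge is a self-loop of weight $-1$. There are no other self-loops.

Consider distinct maps $x_0\le x_1\le\dots\le x_T$ from $V$ to $\mathbb Z$ that vanish at $s$. Write $w_t=w_{x_t}$ and $\varphi_t=x_{t+1}-x_t$, so that
$$w_{t+1}(vv')=w_t(vv')+\varphi_t(v')-\varphi_t(v).\tag{4}$$
For $g\ge1$ and $z\ge0$, we call the sequence a *run of type $(g,z)$* and length $T$ if the following hold at the vertices other than $s$.

- **(R1)** Edges leaving Min vertices have $w_t\ge0$ for all $t$. For $t\ge1$, each Min vertex has an edge with $w_t=0$.
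- **(R2)** If a Max edge $vv'$ has $w_{t+1}(vv')>0$, then $w_t(vv')=-g$ and $\varphi_t(v)=z$.
- **(R3)** For each $t<T$, Max has a positional strategy $\tau_t$ whose edges satisfy $w_t\ge0$ and $w_{t+1}=0$, and no simple cycle consistent with $\tau_t$ has sum zero.

**Lemma 7.** *In a run, $\varphi_t\le\Psi_{\mathrm{En}^+}(\mathcal G_{x_t})$ and $x_{t+1}-x_0\le(|V|-1)\max_e|w_0(e)|$ for all $t<T$.*

*Proof.* Consider a $\tau_t$-consistent play from $v$. Its $w_t$-weights are nonnegative until it meets $s$. If it never does, all its simple cycles are positive, so its $\mathrm{En}^+$-value is infinite. Otherwise, sum (4) up to the first visit to $s$. Since $w_{t+1}\ge0$ on these edges, their $w_t$-sum is at least $\varphi_t(v)$.

Now let Min answer $\tau_t$ with edges satisfying $w_{t+1}=0$. By (R3), the play reaches $s$ without repeating a vertex. Up to that point, its $w_0$-sum is $x_{t+1}(v)-x_0(v)$. ∎

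### 4.2 A regular counter

Fix $k\ge1$. The *periods* are $2,8,16,\dots,2^{k+3}$. The *phases* of a period $P\ge8$ are the eight residues modulo $P$ that are congruent to $0$ or $-1$ modulo $P/4$. Both residues modulo $2$ are phases of the period $2$. Let $[t]_{\theta,P}$ be the largest integer at most $t$ that is congruent to $\theta$ modulo $P$.

For each period $P$ and each of its phases $\theta$, there is a *step vertex* $S_{\theta,P}$, with potential
$$x_t(S_{\theta,P})=5\,[t]_{\theta,P}.$$
The two step vertices of period $2$ form the *clock*. A step vertex of the largest period belongs to Min. Its only edge goes to $s$ and has weight $5[0]_{\theta,P}$.

Every other step vertex $S_{\theta,Q}$ belongs to Max. Let $P$ be the period following $Q$. For each residue $\alpha$ modulo $P$ with $\alpha\equiv\theta-3\pmod Q$, we attach to $S_{\theta,Q}$ a *gate*, with two parameters:

- $\ell$ is the least integer in $[2,Q+2]$ such that $\alpha+\ell$ is a phase of $P$;
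- $\kappa$ is the least even integer in $[Q+4,P-2]$ such that $\alpha+\kappa$ is a phase of $P$.

Both exist. The first interval contains $Q+1\ge P/4$ integers. The second contains $(P-Q-4)/2\ge P/8$ consecutive even integers, hence all even residues modulo the even number $P/4$.

A gate has Max vertices $A,B$, Min vertices $C,D$, and the following edges, with weights in parentheses.

| From | To |
|---|---|
| $S_{\theta,Q}$ | $A\ (14-5Q)$ |
| $A$ | $S_{\alpha,2}\ (0)$ and $C\ (4)$ |
| $B$ | $D\ (0)$ and $A\ (4)$ |
| $C$ | $B\ (0)$ and $S_{\alpha+\kappa,P}\ (5(P-\kappa+Q)-3)$ |
| $D$ | $S_{\alpha+1,2}\ (0)$ and $S_{\alpha+\ell,P}\ (5(P-\ell)-3)$ |

Informally, Max would like to close the positive cycle $A\to C\to B\to A$. The clock lifts $A$ and $B$ in turn, which keeps one edge of this cycle negative. Once every $P$ steps, $D$ withholds a tick. The cycle then closes and jumps up, which produces one step of $S_{\theta,Q}$. Later, the clock catches up and reopens it.

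**Lemma 8.** *This game is simple and has size $O(k)$. It has a run of type $(1,0)$ and length at least $2^k$, with $\sum_e|w_0(e)|=O(2^k)$, which also satisfies:*

**(G)** *if $w_0(vv')<-9$, then $\varphi_t(v')\in\{0,10\}$ whenever $w_0(vv')+x_t(v')-x_0(v')<-1$.*

The run is given explicitly in Appendix A.1. Property (G) lets us trade large weights for additional vertices, as proved in Appendix A.2.

**Lemma 9.** *For every $k\ge1$ and every positive multiple $H$ of $10$, some simple game of size $O(k+2^k/H)$ has a run of type $(1,0)$ and length at least $2^k$ with $|w_0|<2H$.*

### 4.3 Exploiting a single error

We first tune the run to the entry of $f$ singled out by (2).

**Lemma 10.** *Let $1\le g\le R$. A run of type $(1,0)$ with $|w_0|\le U$ can be turned into a run of type $(g,R-g)$ and the same length, with $|w_0|\le RU+R$, in a game larger by at most a constant factor. If $g=R$, simplicity is preserved.*

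*Proof.* Multiply all weights and potentials by $R$. This gives a run of type $(R,0)$, which settles the case $g=R$. If $g<R$, continue from the scaled game. Replace each Max edge $e=vv'$ by a Max vertex $p$, a Min vertex $q$, and the five edges below. Set
$$x_t(p)=x_t(q)=\min\big(x_t(v),\ w(e)+g+x_t(v')\big),$$
which is nondecreasing in $t$. With $\omega=w_t(e)$, the weights are as follows.

| Edge | $vp$ | $pv'$ | $pq$ | $qv$ | $qv'$ |
|---|---|---|---|---|---|
| $w$ | $0$ | $w(e)$ | $0$ | $0$ | $w(e)+g$ |
| $w_t$ | $\min(0,\omega+g)$ | $\max(\omega,-g)$ | $0$ | $\max(0,-\omega-g)$ | $\max(0,\omega+g)$ |

This gives (R1) and the bound on $w_0$.

Among the new Max edges only $pv'$ can be positive, and it is positive exactly when $e$ is. If this happens at time $t+1$, then $w_t(e)=-R$ and $\varphi_t(v)=0$. Hence $w_t(pv')=-g$, and $p$ rises from $x_t(v)-R+g$ to $x_t(v)$. This is (R2).

For (R3), Max plays $v\to p\to v'$ if $\tau_t(v)=e$, and $p\to q$ otherwise. In the second case no consistent edge enters $p$. So the consistent cycles are subdivisions of $\tau_t$-consistent cycles. ∎

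Next, we allow Min to refuse any move of Max at price $1$. Under $\mathrm{En}$ she cannot refuse forever. Under $\mathrm{val}$, the error in (2) will cancel this price exactly when it matters.

**Lemma 11.** *A run can be turned into a run of the same type and length in which every Max edge leads to a Min vertex and has $w_t\le1$ for all $t$. The size grows by at most a constant factor, $\max|w_0|$ grows by at most $1$, and simplicity is preserved.*

*Proof.* Replace each Max edge $e=vv'$ by a Min vertex $r$ and edges $vr$, $rv$, $rv'$ of weights $0$, $1$, $w(e)$. Set
$$x_t(r)=\min\big(x_t(v)+1,\ w(e)+x_t(v')\big).$$
With $\omega=w_t(e)$, the three edges have $w_t$-weights $\min(1,\omega)$, $\max(0,1-\omega)$ and $\max(0,\omega-1)$. This gives (R1) and (R2). For (R3), Max plays $vr$ in place of $e$. A simple cycle of the new game is either some $v\to r\to v$, of sum $1$, or a subdivision of an old simple cycle. ∎

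*Proof of Theorem 5(ii).* Choose $g$ as in (2), with $g=R$ if possible. Apply Lemmas 9, 10 and 11, with $k$ and $H$ to be fixed below. We obtain a game $\mathcal G$ of size at most $K_0(k+2^k/H)$, for an absolute constant $K_0\geq 1$. It carries a run of type $(g,R-g)$ and length $T\ge2^k$, with $|w_0|\le3HR$.

We claim that $F\varphi_t\le\varphi_t$ in $\mathcal G_{x_t}$. This is clear at $s$. If an edge $vv'$ has $w_{t+1}\le0$, then (4) gives
$$f(w_t(vv'),\varphi_t(v'))\le\max(0,w_t(vv')+\varphi_t(v'))\le\varphi_t(v).$$
By (R1), this settles the Min vertices. The remaining Max edges have $w_{t+1}=1$. For these, (R2) gives $w_t=-g$ and $\varphi_t(v)=R-g$, so $\varphi_t(v')=R+1$ by (4). The required inequality is then $f(-g,R+1)\le R-g$, which is (2).

Lemmas 3 and 7 now give
$$\varphi_t\le\Psi_{\mathrm{En}^+}(\mathcal G_{x_t})\le\Psi(\mathcal G_{x_t})\le\Psi_{\mathrm{val}}(\mathcal G_{x_t})\le\varphi_t.$$
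On input $\mathcal G_{x_0}$, the algorithm therefore computes the nonzero potentials $\varphi_0,\dots,\varphi_{T-1}$. By Lemma 7, no vertex is deleted in the meantime.

Finally, take $H=10\lfloor W/(30R)\rfloor$ and $k=\lfloor\log_2(nH/(2K_0))\rfloor$. For $K\ge30$ we have $W/(6R)\le H\le W/(3R)$, so the weights lie in $[-W,W]$. The hypothesis on $W/R$ implies $n\ge K$ and $k\le\log_2n+n/K$. For $K$ large enough, it follows that $1\le k\le n/(2K_0)$. The size is then at most $n$, and $2^k\ge nW/(24K_0R)\geq nW/(KR)$. ∎

## 5 Consequences for positive path iteration

The assigner $\Psi_{\mathsf{DPPI}}$ of [4], recalled in Appendix B, is defined by a procedure rather than by a valuation. Over simple games it is sound and at least $\Psi_{\mathrm{En}^+}$, sometimes strictly [4]. Its advantage requires consecutive moves of Max.

**Proposition 12.** *If $\mathcal G$ is simple and no edge joins two Max vertices, then $\Psi_{\mathsf{DPPI}}(\mathcal G)=\mathrm{En}^+_{\mathcal G}$.*

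The proof is in Appendix B. Applying Theorem 5 to $\mathrm{En}^+$ gives the following.

**Corollary 13.** *For $K\le W\le2^{n/K}$, the worst-case number of iterations of PPI and of DPPI, over simple games with at most $n$ vertices and weights in $[-W,W]$, is $\Theta(nW)$.*

## 6 Conclusion and future work

For intermediate Bellman valuations, and in the range of Theorem 5, the worst case depends only on the first argument at which the update rule makes an error. How often it errs, and by how much, is irrelevant. We mention two directions that the theorem does not cover.

**Valuations with memory.** The energy accumulated before the $j$-th negative weight is intermediate, but violates (B1) for $j\ge2$.

*Question 1.* Does this valuation need $nW/\mathrm{poly}(j)$ iterations in the worst case, in a comparable range of parameters?

**Rounding positive weights.** A solver that rounds all weights down need not dominate $\mathrm{En}^+$, and our runs depend on exact ties.

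*Question 2.* Does the lower bound $\Omega(nW/2^p)$ persist when weights of both signs are rounded down to $p$ significant bits?

## References

1. M. Benerecetti, D. Dell'Erba, F. Mogavero. Solving mean-payoff games via quasi dominions. *Information and Computation* 297, 2024.
2. P. Bouyer, U. Fahrenberg, K. G. Larsen, N. Markey, J. Srba. Infinite runs in weighted timed automata with energy constraints. FORMATS 2008.
3. L. Brim, J. Chaloupka, L. Doyen, R. Gentilini, J.-F. Raskin. Faster algorithms for mean-payoff games. *Formal Methods in System Design* 38, 2011.
4. M. Cadilhac, A. Casares, P. Ohlmann. Fast value iteration: A uniform approach to efficient algorithms for energy games. TACAS 2025; arXiv:2110.07346.
5. C. Comin. Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645, 2026.
6. N. Fijalkow, P. Gawrychowski, P. Ohlmann. Value iteration using universal graphs and the complexity of mean payoff games. MFCS 2020.
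7. O. Friedmann. An exponential lower bound for the latest deterministic strategy iteration algorithms. *Logical Methods in Computer Science* 7(3), 2011.
8. A. M. Gleixner, D. E. Steffy, K. Wolter. Iterative refinement for linear programming. *INFORMS Journal on Computing* 28, 2016.
9. V. A. Gurvich, A. V. Karzanov, L. G. Khachiyan. Cyclic games and an algorithm to find minimax cycle means in directed graphs. *USSR Computational Mathematics and Mathematical Physics* 28, 1988.
10. P. Ohlmann. Characterizing positionality in games of infinite duration over infinite graphs. *TheoretiCS* 2, 2023.
11. OpenAI. Deterministic quasipolynomial-time mean-payoff games. Preprint, github.com/openai/math, 2026.
12. S. Schewe. An optimal strategy improvement algorithm for solving parity and payoff games. CSL 2008.

## A Correctness of the counter

### A.1 Proof of Lemma 8

There are at most sixteen gates per period, so the size is $O(k)$.

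**Simplicity.** A simple cycle without step vertices is either the loop at $s$ or a cycle $A\to C\to B\to A$ of sum $8$. Cut any other simple cycle at its step vertices. A piece that ends at the clock has sum $4$ or $3$ modulo $5$, according to whether it leaves its gate from $A$ or from $D$. Every other piece has sum $0$ modulo $5$ and strictly increases the period. So the cycle enters the clock at least once, and at most twice since it is simple. Its sum is congruent to one of $3,4,6,7,8$ modulo $5$, and is therefore nonzero.

**The potentials.** Let $T=2^{k+1}-2\ge2^k$. No phase of the largest period occurs in $[1,T]$, so the edges from step vertices to $s$ have $w_t=0$ throughout.

The *local time* of a gate is $i=t-[t]_{\alpha,P}\in[0,P-1]$. We describe potentials after subtracting $5(t-i)$. The clock vertices $S_{\alpha,2}$ and $S_{\alpha+1,2}$ then have potentials
$$\mathrm{ev}(i)=10\lfloor i/2\rfloor\qquad\text{and}\qquad\mathrm{od}(i)=10\lceil i/2\rceil-5.$$
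The potentials of $A$ and $B$ are given in the table below. Each of $C$ and $D$ receives the minimum, over its two edges, of the weight plus the potential of the target:
$$C=\begin{cases}\min(B,\ 5Q-3)&i<\kappa,\\ \min(B,\ 5P+5Q-3)=B&i\ge\kappa,\end{cases}\qquad 
D=\begin{cases}\min(\mathrm{od}(i),\ -3)&i<\ell,\\ \min(\mathrm{od}(i),\ 5P-3)=\mathrm{od}(i)&i\ge\ell.\end{cases}$$
Thus (R1) holds by construction. The last four columns list $w_t$ on the Max edges of the gate.

| $i$ | $A$ | $B$ | $A\to S_{\alpha,2}$ | $A\to C$ | $B\to D$ | $B\to A$ |
|---|---|---|---|---|---|---|
| $0$ | $0$ | $-5$ | $0$ | $-1$ | $0$ | $9$ |
| $1$ | $0$ | $4$ | $0$ | $8$ | $-7$ | $0$ |
| $2,\dots,Q+1$ | $5Q+1$ | $5Q+5$ | $\mathrm{ev}(i)-5Q-1$ | $0$ | $\le0$ | $0$ |
| $Q+2$ | $5Q+1$ | $5Q+5$ | $9$ | $0$ | $0$ | $0$ |
| odd, $Q+2<i<\kappa$ | $5i-5$ | $5i$ | $0$ | $5(Q-i)+6$ | $0$ | $-1$ |
| even, $Q+2<i<\kappa$ | $5i$ | $5i-5$ | $0$ | $5(Q-i)+1$ | $0$ | $9$ |
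| even, $i\ge\kappa$ | $5i$ | $5i-5$ | $0$ | $-1$ | $0$ | $9$ |
| odd, $i>\kappa$ | $5i-5$ | $5i$ | $0$ | $9$ | $0$ | $-1$ |

When $i$ passes from $P-1$ to $0$, the subtracted quantity grows by $5P$. Hence all potentials are nondecreasing in $t$. The maps $x_t$ are distinct because the clock moves at each step.

**Edges of a gate.** The positive entries are:

- $A\to S_{\alpha,2}$ at $i=Q+2$;
- $A\to C$ at $i=1$ and at odd $i>\kappa$;
- $B\to A$ at $i=0$ and at even $i>Q+2$.

In each case, one step earlier the edge had weight $-1$ and its source had the same potential. This is (R2).

For (R3), Max moves from $A$ to $C$ when $1\le i\le Q+1$, and to $S_{\alpha,2}$ otherwise. He moves from $B$ to $A$ when $0\le i\le Q+1$, and to $D$ otherwise. Each chosen edge is nonnegative, and is zero at the next local time.

**Edges of a step vertex.** Fix $S_{\theta,Q}$ and put $j=t-[t]_{\theta,Q}+3\in[3,Q+2]$. The local times of its gates are exactly the numbers in $[0,P-1]$ congruent to $j$ modulo $Q$. The edge to a gate has weight
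$$x_t(A)-5(t-j)-5Q-1.$$
There are three cases.

- For the gate with $i=j$, this is $0$.
- If $j=Q+2$, one gate has $i=2$, and its edge has weight $5Q$.
- Every other gate has $i\notin[2,Q+2]$. Then $x_t(A)=5(t-i)+\mathrm{ev}(i)=5(t-j)+\mathrm{ev}(j)$, so its edge has weight $\mathrm{ev}(j)-5Q-1$.

The last expression is negative for $j\le Q+1$, and equals $-1$ for $j=Q+1$. Positive edges thus occur only for $j=Q+2$. One step earlier they had weight $-1$, and $S_{\theta,Q}$ had the same potential. This is (R2).

For (R3), Max chooses the gate with $i=j$ if $j\le Q+1$, and the gate with $i=2$ if $j=Q+2$. The condition on cycles in (R3) follows from simplicity.

**Initial weights.** An edge in the definition of a gate has weight $O(P)$, and its endpoints have potentials $5t\pm O(P)$. Summing over the periods gives $\sum_e|w_0(e)|=O(2^k)$.

It remains to prove (G). At $t=0$, both $\alpha+i$ and $\alpha+i-1$ are phases of $P$. By minimality, $i\ge2$ implies $\ell\le i$, and $i\ge Q+4$ implies $\kappa\le i$. Hence an edge with $w_0<-9$ is of one of three kinds.

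- An edge $A\to S_{\alpha,2}$. Its target always rises by $0$ or $10$.
- An edge $B\to D$ with $\ell\le i\le Q+1$. Its target follows $\mathrm{od}(i)$ and its source stays fixed until local time $Q+1$, when the weight is $0$.
- An edge $S_{\theta,Q}\to A$ of weight $\mathrm{ev}(j)-5Q-1$. Its target follows $\mathrm{ev}(j)$ and its source stays fixed until $j=Q+1$, when the weight is $-1$.

In each case (G) holds. ∎

### A.2 Proof of Lemma 9

Start from Lemma 8. For each edge $e=vv'$ with $|w_0(e)|\ge2H$, write $|w_0(e)|=mH+b$ with $H\le b<2H$. Replace $e$ by a path
$$v\to p_m\to\dots\to p_1\to p_0=v'$$
with weights $w(e),0,\dots,0$. This adds $O(2^k/H)$ vertices in total.

**Positive edges.** If $w_0(e)>0$, give $p_1,\dots,p_m$ to Min. Set $x_0(p_i)=x_0(v')-iH$, and $x_t(p_i)=x_t(v')$ for $t\ge1$. The weights along the path are $b,H,\dots,H$ at time $0$, and $w_t(e),0,\dots,0$ afterwards. If $e$ is a Max edge, then $w_1(e)\le0$ by (R2). So (R1)–(R3) are preserved.

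**Negative edges.** If $w_0(e)<0$, then $e$ is a Max edge. Give $p_1,\dots,p_m$ to Max, and add an edge $p_i\to s$ of weight $c_i=x_0(v')+iH$. Set $x_t(p_i)=\max(x_t(v'),c_i)$. At time $0$ the path has weights $-b,-H,\dots,-H$, and the edges to $s$ have weight $0$.

At time $t$, the first edge has weight $\max\big(w_t(e),\,-b-x_t(v)+x_0(v)\big)$. The second term is at most $-10$. So this weight equals $w_t(e)$ whenever either of them is at least $-1$, which preserves (R2) and (R3) at $v$.

The edges leaving $p_i$ are never positive, so (R2) holds there. For (R3), if $x_t(v')\ge c_i$, then the edge $p_ip_{i-1}$ has weight zero at times $t$ and $t+1$. Otherwise, (G) shows that $v'$ rises by $0$ or $10$ at each step up to time $t+1$. As $10$ divides $H$, we get $x_{t+1}(v')\le c_i$, so the edge $p_is$ has weight zero at both times.

Finally, the simple cycles are subdivisions of the old ones, so the game remains simple. ∎

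## B Comparison between PPI and DPPI

We recall $\Psi_{\mathsf{DPPI}}$ from [4]. Let $N$ consist of the Min vertices with a negative edge and the Max vertices with only negative edges. Set $\varphi=0$ on $N$, and let $Y=V\setminus N$.

The *escape value* of $v\in Y$ is the minimum (for Min) or the maximum (for Max) of the current weights of its currently nonnegative edges, where such an edge counts as $\infty$ if it ends in $Y$. While some escape value is finite, the procedure picks a vertex $v\in Y$. It picks a Min vertex attaining the least escape value over $Y$ if there is one, and a Max vertex of largest finite escape value otherwise. It sets $\varphi(v)$ to that value, removes $v$ from $Y$, and reduces the game by this potential at $v$. Vertices that are never removed receive $\infty$.

*Proof of Proposition 12.* Let $w$ denote the input weights. An edge from $v\in Y$ to $v'\notin Y$ has current weight $w(vv')+\varphi(v')$, and edges inside $Y$ keep their input weights. Hence $F\varphi\le\varphi$ for the rule of $\mathrm{En}^+$, and Lemma 3 gives $\mathrm{En}^+_{\mathcal G}\le\varphi$.

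For the converse, let $\mu$ be the least escape value over $Y$. We claim that $\mu$ never decreases. When $v$ is removed, we have $\varphi(v)\ge\mu$, so edges from $Y$ to $v$ of nonnegative input weight get weight at least $\mu$. The other edges from $Y$ to $v$ are Max edges, and they can only increase an escape value. This proves the claim.

When a Min vertex $v$ is removed, $\varphi(v)=\mu$. Every edge $vv'$ then satisfies $\varphi(v)\le w(vv')+\varphi(v')$. This holds by definition if $v'\notin Y$, and by the claim otherwise.

When a Max vertex $v$ is removed, let $\tau(v)=vv'$ attain its escape value. Then $v'$ is a Min vertex outside $Y$, so $\varphi(v')\le\mu\le\varphi(v)$. It follows that $w(vv')=\varphi(v)-\varphi(v')\ge0$.

Min cannot leave the final set $Y$, and each of its Max vertices has a nonnegative edge inside it. Let $\tau$ choose such an edge.

A $\tau$-consistent play from $v$ now sees only nonnegative weights until it meets $N$. If it does meet $N$, their sum is at least $\varphi(v)$. If it does not, their sum is infinite by simplicity. Hence $\varphi\le\mathrm{En}^+_{\mathcal G}$. ∎
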